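# Two-Sided Approximation of Graph Bisections with Exact Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow methods approximate cuts with general demands when the sizes of the two sides are free, and cuts of prescribed size when there are no such demands. We obtain both at once. Suppose that nonnegative costs $c$ and demands $d$ are attached to separating, or to keeping together, pairs among $n$ nodes. In deterministic polynomial time we compute an exactly balanced cut $y$ such that
$$d(y)-c(y)\ \ge\ d(y^*)/O(\log\log n)-O(\log n)\,c(y^*)$$
for every exactly balanced cut $y^*$. This gives an $O(\log n)$-approximation for bisection with join and split constraints, and an $O(\log n\log\log n)$-approximation for sparsest cut with general demands and prescribed size. It also solves minimum and maximum bisection exactly if some optimum survives all weight perturbations by factors up to a threshold of order $\log n\log\log n$. For integers $2\le r\le\sqrt n$, a randomized variant with expected time $4^{n/r}$ times a polynomial replaces the two factors by $4$ and $O(\log r)$.

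## 1 Introduction

The graph bisection problem asks for a division of the nodes into two halves such that the edges between them have minimum weight. An exact algorithm has to find a good bisection and has to prove that no better one exists. For the proof, L. Brunetta, M. Conforti, and G. Rinaldi [9] use cutting planes for the convex hull of all bisections, the *equicut polytope*. Semidefinite bounds are used in [20] and combinatorial bounds in [15].

In [26], M. Sellmann, N. Sensen, and L. Timajev use Sensen's multicommodity flow bound, the *VarMC-bound* [27]. Their search branches on whether two nodes are *joined* or *split*. A subproblem therefore combines an exact size constraint with pairs that must be separated. Proving a given bisection optimal leads to a similar combination: one has to exclude balanced changes that gain more on some edges than they lose on others. This raises the question of how well such gains and losses can be approximated together under exact balance.

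Each half of this question is well studied. Without a size constraint, flows approximate sparsest cut with general demands within $O(\log n)$ [5, 21]. Semidefinite programming improves this to $O(\sqrt{\log n})$ [4, 13] and gives the same ratio for Min UnCut [1]. A related objective with demands is treated in [28]. These algorithms do not meet a prescribed size.

With a size constraint, H. Räcke [24] approximates minimum bisection within $O(\log n)$ by reducing it to trees (see also [3]). A tree bounds the weight of a cut from above, but it does not ensure that a demand is separated. For graphs with a bisection that leaves only an $\eta$-fraction of the edges uncut, the algorithm of [25], which improves on [19], leaves an $O(\sqrt\eta)$-fraction uncut.

Our main result, Theorem 1, keeps Räcke's factor on the costs and loses only $O(\log\log n)$ on the demands. It also allows polynomially bounded integer node sizes. To our knowledge, it gives the first polylogarithmic ratio for sparsest cut with general demands and exact size. It also gives a procedure that either separates a point from the equicut polytope or approximates all its coordinates, from both sides, by a random bisection.

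The case without demands is a signed variant of Räcke's argument, and we do not improve his polynomial-time ratio for plain bisection. The new work lies in the demands. We make the two ends of a demand independent by fixing the sizes of two halves of a cluster. It turns out that doing so on one out of every $O(\log\log n)$ levels of a hierarchy suffices, and that these levels can be processed one at a time.

Section 2 introduces notation and shows the limits of the VarMC-bound. Section 3 proves the main theorem. In Section 4 we trade running time for quality and compare the result with branch&bound. Section 5 contains the applications.

## 2 Flow Bounds on Graph Bisection

Let $V$ be a set of $n\ge4$ nodes with integer sizes $a_v$, possibly negative, and let $A=\sum_v|a_v|$. A labeling $y\in\{\pm1\}^V$ is *feasible* if $\sum_v a_vy_v=0$. We assume that a feasible labeling exists. One can be found by dynamic programming in time polynomial in $n$ and $A$.

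For $a\equiv1$, the feasible labelings are the bisections. To prescribe a side with exactly $k$ nodes, add an auxiliary node of size $n-2k$ and normalize its label to $+1$.

The *literals* are the symbols $\pm v$, with $y_{-v}=-y_v$. A *signed pair* is $p=(u,\varepsilon v)$ with $u\ne v$ and $\varepsilon=\pm1$. We identify it with $(v,\varepsilon u)$ and with $(-u,-\varepsilon v)$. Its complement is $\bar p=(u,-\varepsilon v)$. The labeling $y$ *cuts* $p$ if $y_u\ne\varepsilon y_v$, and $\chi^y(p)\in\{0,1\}$ indicates this event.

A join requires that $(u,v)$ is not cut, and a split requires that $(u,-v)$ is not cut. Either can be eliminated by substituting $y_v=\pm y_u$ and giving $u$ the size $a_u\pm a_v$. Terms that become constant are set aside. Our results therefore apply to every subproblem of the search in [26].

A *point* $x$ assigns values in $[0,1]$ to the signed pairs such that $x(p)+x(\bar p)=1$. We put $x(u,u)=0$ and $x(u,-u)=1$. Let $M$ be the polytope of points that satisfy the triangle inequality on all triples of literals. Equivalently,
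$$x(u,v)\le x(u,w)+x(w,v),\qquad x(u,v)+x(v,w)+x(u,w)\le2$$
for all nodes $u,v,w$. Every $\chi^y$ lies in $M$. For weights $c$ on the signed pairs we write $c(x)=\sum_pc_px(p)$ and $c(y)=c(\chi^y)$.

In the VarMC formulation, each node sends equal amounts of flow to all other nodes. The dual asks for edge lengths under which the distances from each node sum to at least $n/2$. For a graph with edge weights $c$, the VarMC-bound of a subproblem is therefore at most
$$B=\min\Big\{c(x):\ x\in M,\ \ \sum_v x(u,v)\ge \frac n2\ \ \forall u,\ \ x(p)=0\text{ for all joins and splits }p\Big\}.$$

This bound has no approximation guarantee. For five disjoint edges, the point with value $0$ on the edges and $2/3$ on all other node pairs shows that $B=0$, although the bisection width is $1$. Branching may also improve $B$ only slowly.

**Proposition 1.** *Let $G$ be an unweighted 3-regular graph on sufficiently many nodes, and let $r\ge8$. Every non-contradictory set of at most $n/r$ joins and splits has $B\le 12n/r+3n/\log_2n$.*

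*Proof.* Label the nodes that occur in the decisions consistently. Add further labeled nodes until both labels are equally frequent. This gives a labeled set $R$ with $|R|\le4n/r\le n/2$.

Inside $R$, let $x$ be the cut given by the labels. Between $R$ and its complement let $x=1/2$. Outside $R$ let
$$x(u,v)=\min\{2/3,\ 2\,\mathrm{dist}_G(u,v)/\log_2n\}.$$
Checking triples by their number of nodes in $R$ shows that $x\in M$.

For $u\in R$ the distances from $u$ sum to $n/2$. For $u\notin R$, at most $3n^{1/3}$ nodes lie within graph distance $(\log_2n)/3$ of $u$. The sum is thus at least $|R|/2+\frac23(n-|R|-3n^{1/3})\ge n/2$. Finally, $c(x)\le3|R|+\frac{3n}2\cdot\frac2{\log_2n}$. ∎

## 3 Approximation with Exact Balance

### 3.1 The LP-formulation

**Theorem 1.** *There are positive integers $\alpha=O(\log n)$ and $\beta=O(\log\log n)$ with the following property. Given nonnegative rational weights $c,d$ on the signed pairs, one can compute a feasible labeling $y$ such that*
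$$d(y)-c(y)\ \ge\ \frac{d(y^*)}{\beta}-\alpha\,c(y^*)\qquad\text{for all feasible }y^*.\tag{1}$$
*The algorithm is deterministic. Its running time is polynomial in $n$, $A$, and the encoding length of the weights.*

We prove the theorem through four lemmas. By scaling, we assume that the weights are integers with total $W$.

We use two facts from [17, Theorems 6.4.1 and 6.4.9] about rational polyhedra whose defining inequalities each have polynomial encoding length. Emptiness can be decided with polynomially many calls to a separation oracle, and separation and linear optimization are polynomially equivalent.

The first lemma reduces the task to the treatment of a single point. It follows the principle of rounding a point or cutting it off, as in [11]. Put $g(x)=d(x)/\beta-\alpha c(x)$.

**Lemma 1.** *Let $\alpha,\beta$ be positive integers. Suppose that a routine computes, for any rational $x\in M$, an affine function $f$ and a feasible labeling $y$ such that*

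*a) $f(x)\ge g(x)$,*

*b) $d(y)-c(y)\ge f(\chi^{y^*})$ for all feasible $y^*$, and*

*c) all coefficients of $f$ are multiples of $1/2$ of absolute value at most $3nW$.*

*Then a labeling satisfying (1) can be found with polynomially many calls to the routine and polynomial additional work.*

*Proof.* Fix an integer $\theta$ with $|\theta|\le W$. Let $K$ consist of the points $x\in M$ that satisfy

- $g(x)\ge\theta-1+1/\beta$, and
- every inequality $f(x)\le\theta-1$ that has coefficients as in c) and holds for all feasible labelings.

Run the ellipsoid method on $K$. Membership in $M$ and the first condition are checked directly. If a query point $x$ passes these checks, call the routine. If $d(y)-c(y)\ge\theta$, stop. Otherwise $d(y)-c(y)\le\theta-1$. By b), the inequality $f\le\theta-1$ is then one of the constraints of $K$, and by a), the point $x$ violates it.

No query point is ever accepted. So we either find a labeling of value at least $\theta$, or prove that $K$ is empty. In the latter case every feasible $y^*$ has $g(\chi^{y^*})<\theta-1+1/\beta$. Since this value is a multiple of $1/\beta$, it is at most $\theta-1$.

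Now perform a binary search. Maintain integers $l\le h$, a feasible labeling of value at least $l$, and the bound $\max_{y^*}g(\chi^{y^*})\le h$. Initially $l=-W$ and $h=W$. A test with $l<\theta\le h$ either raises $l$ to $\theta$ or lowers $h$ to $\theta-1$. When $l=h$, inequality (1) holds. ∎

### 3.2 Rounding Two Halves

The next lemma handles demands between two parts that can be labeled independently. The concave relaxation is the one that Ageev and Sviridenko [2] use for Max Cut with given sizes. Conditional independence is used in a similar way for graphs of bounded treewidth in [18].

**Lemma 2.** *Let $U_0,U_1$ be disjoint node sets, and let $d'$ be nonnegative integer weights on the signed pairs between them. For $k=0,1$, let $Z_k$ be a finite nonempty set. Each $z\in Z_k$ determines labels $(z_u)_{u\in U_k}$ and an integer $w_k(z)$ of polynomial encoding length. Suppose that an oracle maximizes any linear function of these labels and of $w_k$ over $Z_k$.*

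*Then polynomially many oracle calls and polynomial additional work yield $z=(z_0,z_1)\in Z_0\times Z_1$ with*
$$w_0(z_0)+w_1(z_1)+d'(z)\ \ge\ \max_{z^*\in Z_0\times Z_1}\Big[w_0(z_0^*)+w_1(z_1^*)+\tfrac12d'(z^*)\Big].$$

*Proof.* Let $Q_k$ be the convex hull of the vectors $\big((z_u)_{u\in U_k},w_k(z)\big)$, and denote its coordinates by $m_u$ and $w_k$. The oracles allow separation for $Q_0\times Q_1$. By linear programming we can therefore maximize
$$\Phi=w_0+w_1+\frac12\sum_{p=(u,\varepsilon v)}d'_p\Big(1-\frac{|m_u+\varepsilon m_v|}2\Big)$$
over $Q_0\times Q_1$. For labels $\pm1$, the last bracket indicates whether $p$ is cut. So $\max\Phi$ is at least the right-hand side of the claim.

For $s,t\in[-1,1]$ we have $st\le((s+t)/2)^2\le|s+t|/2$. Hence $\Phi\le\Psi$, where
$$\Psi=w_0+w_1+\sum_{p=(u,\varepsilon v)}d'_p\,\frac{1-\varepsilon m_um_v}2 .$$
The function $\Psi$ is affine on $Q_0$ when the point of $Q_1$ is fixed, and conversely. Start at a maximizer of $\Phi$. Two oracle calls replace its two components by elements of $Z_0$ and $Z_1$ without decreasing $\Psi$. At the resulting pair, $\Psi$ equals the left-hand side of the claim. ∎

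### 3.3 The Cutting Plane

Figure 1 outlines the routine required by Lemma 1. Throughout this subsection, $x\in M$ is fixed.

```
1: build a hierarchy of clusters from x
2: connect the cluster centers by a spanning tree T
3: declare every L-th level active
4: divide the children of each active cluster into two halves
5: move the ends of the selected demands to centers L levels below
6: define f by replacing all other terms with paths in T
7: compute y bottom-up, using Lemma 2 in each active cluster
```
**Fig. 1.** The routine for a point $x$.

**The hierarchy.** The function $\delta(u,v)=\min\{x(u,v),x(u,-v)\}$ is a pseudometric on $V$, by the triangle inequality on literals.

We use the deterministic form of the theorem of Fakcharoenphol, Rao, and Talwar [16]. For an $n$-point metric $\delta$ and weights $\omega\ge0$ on the pairs, it computes in polynomial time an ultrametric $\Delta\ge\delta$ with $\sum\omega\Delta\le\rho\sum\omega\delta$, where $\rho=O(\log n)$ is an integer.

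Before applying it we identify nodes at distance zero, so $\Delta$ vanishes exactly where $\delta$ does. Afterwards we round positive values up to powers of two and truncate them at $1$. The factor $2$ is absorbed in $\rho$.

As the weight of $\{u,v\}$ we take the sum of $c_p/c(x)+d_p/d(x)$ over its two signed pairs $p$, omitting fractions with denominator zero. Write $\Delta(p)=\Delta(u,v)$. Since $\delta(u,v)\le x(p)$, we obtain
$$\sum_pc_p\Delta(p)\le2\rho\,c(x),\qquad\sum_pd_p\Delta(p)\le2\rho\,d(x).\tag{2}$$
This also holds if $c(x)$ or $d(x)$ is zero, since $\Delta$ then vanishes on the relevant pairs.

Set
$$L=\lceil\log_2(96\rho)\rceil,\qquad\alpha=8\rho+1,\qquad\beta=16L.$$
Let $h\ge1$ be minimal such that $2^{-h}$ is smaller than all positive values of $\Delta$. It is polynomial in the encoding length of $x$.

For $-L<i\le h$, the *clusters of level $i$* are the classes of the relation $\Delta\le2^{-i}$. For $h<i\le h+L$, they are the single nodes. The *children* of a cluster are the clusters of the next level that it contains.

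The *level of a pair* $p$ is the largest $i$ for which its two nodes share a cluster. If $i<h$, then $\Delta(p)=2^{-i}$. If $i=h$, then $\Delta(p)=0$.

**The tree.** Working bottom-up, give each cluster $C$ a *center* $o(C)\in C$, which is the center of one of its children if it has any. Connect $o(C)$ to the centers of its other children. This gives a spanning tree $T$ of $V$.

Replacing a node $v$ by $-v$, and $a_v$ by $-a_v$, only renames the labelings and the signed pairs. Since $T$ is a tree, we can use such replacements to achieve $x(u,v)=\delta(u,v)$ on every edge of $T$.

For a point $\xi$, let $\xi(T[u,v])$ be the sum of $\xi$ along the tree path from $u$ to $v$. Let $u_j$ be the center of the level-$j$ cluster containing $u$. Then $\delta(u_j,u_{j+1})\le2^{-j}$, and this distance is zero for $j\ge h$. Summing these bounds shows that, for $p=(u,\varepsilon v)$ of level $i$,
$$x(T[u,v])\le4\Delta(p),\qquad x(T[u,u_{i+L}])+x(T[v,v_{i+L}])\le4\cdot2^{-L}\Delta(p).\tag{3}$$

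**The selected demands.** Call $d_px(p)$ the *mass* of $p$, and call $p$ *good* if $\Delta(p)\le4\rho\,x(p)$. By (2), the good pairs have total mass at least $d(x)/2$.

As in the shifting technique [6], choose the residue class of levels modulo $L$ that carries the most good mass. These levels and their clusters are *active*.

Divide the children of each active cluster into two *halves*, one of which may be empty. The greedy algorithm for Max Cut does this so that at least half of the good mass between different children runs between different halves. The good pairs between the two halves of an active cluster are *selected*. Their total mass is at least $d(x)/(4L)$.

**The function $f$.** For a selected pair $p=(u,\varepsilon v)$ of level $i$, put
$$p'=(u_{i+L},\varepsilon v_{i+L}),\qquad e_p(\xi)=\xi(T[u,u_{i+L}])+\xi(T[v,v_{i+L}]).$$
For an arbitrary pair $p=(u,\varepsilon v)$, put $b_p(\xi)=\xi(T[u,v])$ if $\varepsilon=1$, and $b_p(\xi)=1$ if $\varepsilon=-1$. For every $\xi\in M$ we have
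$$\xi(p)\le b_p(\xi),\qquad\text{and}\qquad|\xi(p)-\xi(p')|\le e_p(\xi)\ \text{ if $p$ is selected}.\tag{4}$$
For $\lambda\in\{\frac12,1\}$ define
$$f_\lambda(\xi)=\sum_{p\text{ selected}}d_p\big(\lambda\,\xi(p')-e_p(\xi)\big)-\sum_pc_p\,b_p(\xi).$$

The routine returns $f=f_{1/2}$. Each weight contributes at most $2n$ terms, so condition c) holds. For $d=0$, the resulting inequalities bound weighted lengths of trees from below. They generalize the star constraints in the dual of the VarMC formulation.

**Lemma 3.** *We have $f_{1/2}(x)\ge g(x)$. Moreover, $d(y)-c(y)\ge f_1(\chi^y)$ for every labeling $y$.*

*Proof.* The second statement follows from (4) and $d\ge0$.

For a selected pair, (3) and the choice of $L$ give $e_p(x)\le16\rho\,2^{-L}x(p)\le x(p)/6$. By (4),
$$\tfrac12x(p')-e_p(x)\ \ge\ \tfrac12x(p)-\tfrac32e_p(x)\ \ge\ \tfrac14x(p).$$
The first sum in $f_{1/2}(x)$ is therefore at least $d(x)/(16L)$.

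For every pair we have $b_p(x)\le x(p)+4\Delta(p)$. For $\varepsilon=1$ this follows from (3). For $\varepsilon=-1$ it follows from (3) and
$$1=x(p)+x(u,v)\le x(p)+x(T[u,v]).$$
By (2), the second sum is at most $(1+8\rho)\,c(x)$. ∎

### 3.4 The Dynamic Program

**Lemma 4.** *In time polynomial in $n$, $A$, and the encoding lengths of $x$, $c$, and $d$, one can compute a feasible $y$ with $f_1(\chi^y)\ge f_{1/2}(\chi^{y^*})$ for all feasible $y^*$.*

*Proof.* Up to an additive constant that does not depend on $\lambda$,
$$f_\lambda(\xi)=\lambda\sum_{p\text{ selected}}d_p\,\xi(p')-\sum_{e\in T}\ell_e\,\xi(e)$$
with integers $\ell_e$. For an active cluster $C$, let $f^C_\lambda$ consist of the terms that belong to selected pairs and tree edges with both ends in $C$. It depends only on the labels in $C$.

The *state* of a labeling of $C$ is the pair $\big(y_{o(C)},\sum_{v\in C}a_vy_v\big)$. There are at most $2(2A+1)$ states. For each active cluster and each attainable state, we store a labeling $y$ with that state such that
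$$f_1^C(y)\ge f^C_{1/2}(y^*)\quad\text{for all labelings $y^*$ of $C$ with that state.}\tag{5}$$
The deepest active level consists of single nodes, for which (5) is trivial.

Let $C$ be an active cluster of a higher level $i$. Call its subclusters of level $i+L$ *blocks*, and call their centers *portals*. We use three observations.

1. A tree edge in $C$ that is not inside a block connects centers of clusters of level at most $i+L$. Centers are inherited from children, so both its ends are portals. These edges form a tree on the portals, the *skeleton*.
2. Every skeleton edge either lies in one half of $C$ or connects $o(C)$ to the other half.
3. A selected pair $p$ in $C$ that is not inside a block has level $i$. Its image $p'$ connects portals in different halves.

Fix the label $s$ of $o(C)$ and the values $\sigma_0,\sigma_1$ of $\sum a_vy_v$ on the two halves. Let $U_k$ be the set of portals in half $k$. Let $Z_k$ consist of all choices of attainable states for the blocks in half $k$ that have total size $\sigma_k$ and agree with $s$. We skip triples $(s,\sigma_0,\sigma_1)$ for which some $Z_k$ is empty.

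For $z\in Z_k$, define $w_k(z)$ as follows. Add the values $f_1^B$ of the labelings stored for the chosen states of the blocks $B$. Subtract $\ell_e$ for each cut skeleton edge in half $k$. An edge from $o(C)$ to the other half is counted in that other half. By observation 2, and because $s$ is fixed, $w_k$ depends only on $z$.

Linear optimization over $Z_k$ is a knapsack problem on a tree. Root the skeleton at $o(C)$. For each portal, tabulate the best value in its subtree for each label of the portal and each total size. Merge the children one at a time. This takes polynomial time and provides the oracle of Lemma 2.

Let $d'$ be obtained by moving the weight of each pair $p$ from observation 3 to $p'$. For any $z\in Z_0\times Z_1$, the stored labelings combine to a labeling of $C$ with
$$f_1^C=w_0(z_0)+w_1(z_1)+d'(z).$$
Conversely, let $y^*$ be any labeling of $C$ with the values $s,\sigma_0,\sigma_1$. Its states on the blocks define some $z^*\in Z_0\times Z_1$ with the same portal labels. By (5) for the blocks, and by observations 1 and 3,
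$$w_0(z_0^*)+w_1(z_1^*)+\tfrac12d'(z^*)\ \ge\ f^C_{1/2}(y^*).$$
So Lemma 2 yields a labeling that satisfies (5) against all these $y^*$. For the state $(s,\sigma)$, we store the best result over all $\sigma_0+\sigma_1=\sigma$.

The top active level is at most $0$ and has the single cluster $V$. We return the best labeling stored for $V$ with size $0$. There are polynomially many clusters, and each needs $O((A+1)^2)$ applications of Lemma 2. These applications only read the tables of the blocks and make no recursive calls. ∎

Lemmas 3 and 4 establish conditions a) and b) of Lemma 1. This proves Theorem 1.

## 4 Enumeration versus Branch&Bound

Branch&bound uses enumeration to divide the problem. We can instead use it to generate each cutting plane, choosing the enumerated nodes anew every time.

**Theorem 2.** *For every integer $2\le r\le\sqrt n$, guarantee (1) can be achieved with $\alpha=O(\log r)$ and $\beta=4$. The algorithm is randomized and always correct. Its expected running time is $4^{n/r}$ times a polynomial in $n$, $A$, and the encoding length of the weights.*

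*Proof.* We give another routine for Lemma 1. Let $x\in M$, and define $\delta$ as before.

*The core.* For each node, take the smallest closed $\delta$-ball around it that contains at least $r$ nodes. Scan these balls by increasing radius, and keep a ball if it is disjoint from all balls kept so far. Let $R$ be the set of centers of the kept balls, so $|R|\le n/r$.

Put $\tau_u=\delta(u,R)$. The ball of $u$ meets a kept ball whose radius is no larger. Hence $\tau_u$ is at most twice the radius of the ball of $u$, and
$$\text{fewer than $r$ nodes have distance less than $\tau_u/2$ from $u$.}\tag{6}$$

*The clusters.* We use the random partition of Călinescu, Karloff, and Rabani [10]. Each node with $\tau_u=0$ forms its own cluster. Choose a uniformly random order of $V$ and, independently, a uniform $\kappa\in[1/8,1/4]$. Assign every other node $u$ to the first node $w$ with $\delta(u,w)\le\kappa\tau_u$. The nodes assigned to the same $w$ form a cluster.

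If $u$ is assigned to $w$, then $\tau_w\ge3\tau_u/4>0$ and $\delta(u,w)\le\tau_w/3$. By (6), every cluster has fewer than $r$ nodes.

Call two nodes *separated* if they lie in different clusters. With $H=\sum_{j\le2r}1/j$, we claim that
$$(\tau_u+\tau_v)\Pr[u,v\text{ are separated}]\le30H\,\delta(u,v).\tag{7}$$
Assume $\tau_u\ge\tau_v$. The claim is immediate if $\delta(u,v)\ge\tau_u/2$. Otherwise $\tau_v>\tau_u/2>0$.

In that case let $q(w)\le q'(w)$ be the two numbers $\delta(u,w)/\tau_u$ and $\delta(v,w)/\tau_v$. By (6), fewer than $2r$ nodes have $q(w)\le1/4$. Sort them by $q$. Since $|\tau_u-\tau_v|\le\delta(u,v)$, each of them satisfies
$$q'(w)-q(w)\le\tfrac54\,\delta(u,v)/\tau_v .$$
If $u$ and $v$ are separated, the first node $w$ in the random order with $q(w)\le\kappa$ has $\kappa<q'(w)$. If it is the $j$-th node of the sorted list, it also precedes the first $j-1$ nodes of that list in the random order. This has probability at most $10\,\delta(u,v)/(j\tau_v)$. Summing over $j$ and using $\tau_u+\tau_v\le3\tau_v$ proves (7).

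For a given order, only polynomially many values of $\kappa$ lead to different partitions, and we try them all. By (7) and Markov's inequality, an expected number of at most two orders yields a partition with
$$\sum_{p=(u,\varepsilon v)\text{ separated}}c_p(\tau_u+\tau_v)\le60H\,c(x).$$

*The function $f$.* For each $u$, choose a literal $\hat u$ of a node in $R$ with $x(u,\hat u)=\tau_u$. For a separated pair $p=(u,\varepsilon v)$ put
$$b_p(\xi)=\xi(u,\hat u)+\xi(\hat u,\varepsilon\hat v)+\xi(v,\hat v).$$
Then $\xi(p)\le b_p(\xi)$ on $M$, and $b_p(x)\le x(p)+2(\tau_u+\tau_v)$. For all other pairs put $b_p(\xi)=\xi(p)$.

Divide the clusters greedily into two halves such that at least half of the mass $d_px(p)$ of the separated pairs runs between the halves. Define
$$f_\lambda(\xi)=\sum_{p\text{ inside a cluster}}d_p\,\xi(p)+\lambda\sum_{p\text{ between the halves}}d_p\,\xi(p)-\sum_pc_p\,b_p(\xi).$$
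Then $d(y)-c(y)\ge f_1(\chi^y)$ for every $y$. The function $f=f_{1/2}$ satisfies a) and c) with $\beta=4$ and $\alpha=\lceil1+120H\rceil$.

*The labeling.* Enumerate the labels of $R$ and the sizes $\sigma$ and $-\sigma$ of the two halves. For each choice, every term of $f_\lambda$ outside the middle sum is constant or depends on a single cluster.

Let $Z_k$ be the set of labelings of half $k$ that agree with the choice, and let $w_k$ collect the single-cluster terms of that half. Skip the choice if some $Z_k$ is empty. To optimize over $Z_k$, list the at most $2^r$ labelings of each cluster and combine them by a knapsack recursion.

Apply Lemma 2 to every choice and keep the result with the largest value of $f_1$. This gives b). Up to polynomial factors, the time is $2^{n/r+r}\le4^{n/r}$. ∎

With $d=0$, Theorem 2 determines the bisection width within a factor $\alpha$ in expected time $2^{n/2^{\Omega(\alpha)}}$, up to polynomial factors. This holds for every $\alpha$ between a large constant and a small constant times $\log n$. Manurangsi and Trevisan [23] obtain a better dependence on $\alpha$ for balanced separators, but they relax the balance.

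In the same range, branch&bound with the VarMC-bound needs $2^{\Omega(n/\alpha)}$ subproblems in the worst case. There are 3-regular graphs of bisection width $\Omega(n)$ [8]. On these graphs, Proposition 1 shows that no non-contradictory subproblem reaches a $1/\alpha$-fraction of the width before depth $\Omega(n/\alpha)$. Branching on an undecided pair always produces two non-contradictory subproblems, so the search tree is complete up to that depth.

## 5 Applications

In this section $A$ is polynomially bounded, and $\alpha,\beta$ are as in Theorem 1. The algorithms use only guarantee (1). They therefore also work with the factors and the running time of Theorem 2.

### 5.1 The Equicut Polytope

Let $P$ be the convex hull of the points $\chi^y$ with $y$ feasible.

**Corollary 1.** *Given a rational point $x$, one can compute in polynomial time either an inequality that is valid for $P$ and violated by $x$, or a distribution on feasible labelings with*
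$$x(p)/\beta\ \le\ \Pr[p\text{ is cut}]\ \le\ \alpha\,x(p)\qquad\text{for all signed pairs }p.$$

*Proof.* Following Carr and Vempala [12], apply the ellipsoid method to this system in the unknowns $c,d\ge0$ and $t$:
$$d(x)/\beta-\alpha c(x)\ge t+1,\qquad d(y)-c(y)\le t\quad\text{for all feasible }y.$$
At a query that satisfies $c,d\ge0$ and the first inequality, call Theorem 1. If the returned labeling has value greater than $t$, it provides a violated constraint. Otherwise, by (1), the inequality $d(\xi)/\beta-\alpha c(\xi)\le t$ is valid for $P$. It is violated by $x$, and we stop.

If we never stop, the run proves that the constraints for a polynomial set $Y$ of labelings already make the system infeasible. We claim that the convex hull of $\{\chi^y:y\in Y\}$ meets the box $\prod_p[x(p)/\beta,\alpha x(p)]$. Otherwise some linear function is strictly larger on the box than on the hull. After scaling, its positive and negative parts $d$ and $c$ would solve the system restricted to $Y$. Linear programming over $Y$ now finds the distribution. ∎

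### 5.2 Joins, Splits, and Demands

**Corollary 2.** *The minimum of $c(y)$ over the feasible labelings can be approximated within $O(\log n)$ in polynomial time. The minimum of $c(y)/d(y)$ over the feasible labelings with $d(y)>0$ can be approximated within $O(\log n\log\log n)$ in polynomial time.*

*Proof.* The first statement is the case $d=0$ of Theorem 1.

For the second, a call with zero costs finds a feasible labeling with $d(y)>0$, if one exists. Let $\varphi$ be the ratio of the current labeling. If $\varphi=0$, we are done. Otherwise call Theorem 1 with costs $c$ and demands $\varphi d/2$.

If the returned value is positive, the new labeling has ratio less than $\varphi/2$, and we repeat. If not, (1) shows that $\varphi\le2\alpha\beta\,c(y^*)/d(y^*)$ for all feasible $y^*$ with $d(y^*)>0$. Positive ratios lie in $[1/W,W]$, so $O(1+\log W)$ calls suffice. ∎

For example, give each edge $\{u,v\}$ of a graph a unit cost on $(u,-v)$. If some bisection leaves an $\eta$-fraction of the edges uncut, we find one that leaves an $O(\eta\log n)$-fraction uncut. This improves on the bound $O(\sqrt\eta)$ of [25] when $\eta=o(1/\log^2n)$.

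The first statement also yields a dichotomy. Fix a finite set $\Gamma$ of Boolean relations. Consider the problem of minimizing the weight of violated $\Gamma$-constraints among the assignments with a given number of ones.

**Corollary 3.** *If every relation in $\Gamma$ is a conjunction of linear equations modulo $2$ in at most two variables, this problem has a polynomial-time $O(\log n)$-approximation. Otherwise it has no polynomial-time approximation with any finite ratio, unless $\mathrm P=\mathrm{NP}$.*

*Proof.* In the first case, replace each constraint by its equations. This changes the objective by a factor that depends only on $\Gamma$. Each nonconstant equation says that a signed pair is not cut. Equations in one variable use the auxiliary node of Section 2. Now apply Corollary 2.

In the second case, Creignou, Schnoor, and Schnoor [14] proved that it is NP-complete to decide whether the optimum is zero. ∎

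### 5.3 Exact Solutions

Consider the minimization of $w(y)$ over the feasible labelings, for nonnegative integer weights $w$ on the signed pairs with total $W$. This includes minimum bisection, maximum bisection, and mixtures of both.

Following Bilu and Linial [7], call an instance *$\gamma$-stable* if some optimum remains optimal whenever each weight is multiplied by its own factor in $[1,\gamma]$. Makarychev, Makarychev, and Vijayaraghavan [22] solve stable instances of Max Cut, without a size constraint, through sparsest cut. Theorem 1 carries their approach over to exact balance.

**Corollary 4.** *Let $\gamma=2\alpha\beta=O(\log n\log\log n)$. There is a polynomial-time algorithm that either returns an optimal labeling or correctly reports that the instance is not $\gamma$-stable.*

*Proof.* Let $y$ be the current feasible labeling. For each pair $p$ cut by $y$, put the demand $w_p$ on $\bar p$. For each other pair, put the cost $w_p$ on $p$. Then
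$$d(y')-c(y')=w(y)-w(y')\qquad\text{for every }y'.$$
Replace $y$ by the output of Theorem 1, and repeat this $\lceil2\beta\ln(W+1)\rceil$ times.

For the final $y$, call Theorem 1 once more, now with demands $\alpha\beta d$. By (1), the returned value is at least $\alpha\,(w(y)-w(y^*))$ for all feasible $y^*$. If it is at most zero, then $y$ is optimal, and we return it. Otherwise we report instability.

It remains to show that this report is never made for a stable instance. Let $y^\circ$ be the stable optimum. Multiplying the weights of the pairs cut by $y^\circ$ by $\gamma$ shows that $d(y^\circ)\ge\gamma\,c(y^\circ)$ in every iteration. Each iteration therefore improves the objective by at least
$$\frac{d(y^\circ)}\beta-\alpha c(y^\circ)\ \ge\ \frac{d(y^\circ)}{2\beta}\ \ge\ \frac{w(y)-w(y^\circ)}{2\beta}.$$
The final gap is thus less than $1$, and hence zero.

At that point $d(y^\circ)=c(y^\circ)$. Since $\gamma>1$, both values vanish, so $y$ and $y^\circ$ cut the same pairs of positive weight. The same perturbation now gives $c(y')\ge\gamma\,d(y')$ for all feasible $y'$. The last call therefore returns a value of at most zero. ∎

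## 6 Conclusions

We showed that costs and demands can be approximated together without relaxing the balance of a cut. In polynomial time, the losses are $O(\log n)$ on the costs and $O(\log\log n)$ on the demands. The guarantee survives joins and splits, so it holds throughout a branch&bound search. Used to generate cutting planes, $2^{O(n/r)}$ time gives the factor $O(\log r)$ for $r\le\sqrt n$. Branching on the VarMC-bound with $2^{n/r}$ subproblems can leave a factor $\Omega(\min\{r,\log n\})$.

We do not know whether the factor $\log\log n$ can be removed in polynomial time. Our algorithms use the ellipsoid method and have not been implemented. It remains to be tested whether the tree inequalities of Section 3.3 help in practice.
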